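# On the expectations that force a uniform law of large numbers for random sets and subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which expectations guarantee the uniform law of large numbers, in the Hausdorff metric, for every integrand having that expectation. For jointly measurable, integrably bounded, upper semicontinuous multifunctions on a compact metric space, they are exactly the ones which are single-valued at every non-isolated point. For subdifferentials of Clarke regular functions on $\mathbf R^d$ with integrable Lipschitz constants, they are the $C^1$ functions. If the integrands are also semismooth, they are the functions whose subdifferentials have no segment in their boundaries. For convex integrands the dimension matters. A strongly convex expectation which is locally a maximum of finitely many analytic functions forces the law if and only if it is $C^1$ or $d\le 2$. A strongly convex expectation never forces it if its set of non-differentiability has Hausdorff dimension above one, and this bound is sharp.

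*Keywords:* Clarke generalized gradient. Random convex function. Semismooth function. Uniform law of large numbers. Upper semicontinuous multifunction.

## 1 Introduction

Terán [11] showed that a uniform law of large numbers for random upper semicontinuous (u.s.c.) multifunctions can hold in the Hausdorff metric without the continuity assumed by Shapiro and Xu [10]. For a Clarke regular random function $F$ with expectation $f$ and sample averages $f_n$, his conclusion is
$$\sup_{x\in\mathcal X}d_H(\partial f_n(x),\partial f(x))\to0\quad\text{almost surely.}\tag{1}$$
The price is that the range of $\xi\mapsto\partial F(\cdot,\xi)$ must be essentially separable.

That assumption excludes even $F(x,\xi)=\max\{x-\xi,0\}$ with $\xi$ uniform, as Norkin and Wets [8] observed. It cannot simply be dropped, since Tian and Royset [13] have constructed a random convex function on the plane for which (1) fails. Other sufficient conditions have been found. Ruan [9] treats convex-composite functions under a Vapnik–Chervonenkis assumption, and Tian and Royset [14] assume either separability in the Lipschitz norm or definability.

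All those conditions restrict the integrand. We put the question of continuity to the *limit* instead: **how discontinuous can $\partial f$ be, if (1) is to hold for every integrand whose expectation is $f$?** When that happens we say that $f$ *forces* the uniform law. We know of two earlier results of this kind. A $C^1$ expectation forces the law among regular integrands [10, Theorem 6], and every expectation on the real line forces it among convex integrands [13, Proposition 1].

We answer the question completely for u.s.c. multifunctions (Theorem 2), for regular functions, and for regular semismooth functions (Theorem 4). The last case gives a law of large numbers in every dimension which allows kinks in $f$ and needs neither separability nor definability.

The convex case is less predictable. In the plane, a piecewise $C^{1,1}$ expectation with locally finitely many rectifiable pieces forces the law, with rate $n^{-1/2}$ for independent samples and bounded Lipschitz constants (Theorem 6). On the other hand, a strongly convex $f$ whose kinks fill a set of dimension greater than one is always the expectation of a convex counterexample (Theorem 8). Thus $|x|^2+\sum_i|x_i|$ forces the law in $\mathbf R^2$ but not in $\mathbf R^3$. This settles the question for strongly convex maxima of analytic functions (Corollary 9). We do not obtain a description of all convex functions that force the law, but we show that the thresholds in Theorems 6 and 8 are sharp.

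## 2 Preliminaries

We write $B$ for the closed unit ball of $\mathbf R^d$, $B(x,r)$ for a closed ball, $d_H$ for the Hausdorff metric and $\partial g$ for the Clarke generalized gradient. We use freely that $\partial g$ is u.s.c., and that $\partial g(x)$ is the convex hull of the limits of gradients taken outside any given null set [2, Theorem 2.5.1].

A Lipschitz function $g$ is *regular* if, at every $x$, the directional derivative $g'(x;\cdot)$ exists and is the support function of $\partial g(x)$. A regular function is *semismooth* [7] if, at every $x$,
$$\sup_{w\in\partial g(y)}|\langle w,y-x\rangle-g'(x;y-x)|=o(|y-x|)\quad\text{as }y\to x .$$
Convex functions and finite maxima of $C^1$ functions have both properties.

Fix a bounded open convex set $O\subset\mathbf R^d$. A *random Lipschitz function* is a mapping $F:O\times\Xi\to\mathbf R$, where $(\Xi,P)$ is a complete probability space, such that each $F(x,\cdot)$ is integrable and $F(\cdot,\xi)$ is $\kappa(\xi)$-Lipschitz for an integrable $\kappa$. We often omit $\xi$, and we set
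$$f(x)=EF(x,\xi),\qquad f_n(x)=n^{-1}\sum_{i=1}^nF(x,\xi_i).$$

We say that $F$ *obeys the uniform law* if (1) holds for every compact $\mathcal X\subset O$ and every pairwise independent sequence $\{\xi_i\}_i$ with law $P$. A function $f$ *forces the uniform law* in a class of functions if every random Lipschitz function with realizations in that class and expectation $f$ obeys it. Our counterexamples use i.i.d. sequences, so the results are unchanged if only those are allowed.

For an open set $W\subset O$, let
$$D_W=\operatorname{diam}\bigcup_{x\in W}\partial F(x).$$
This is the essential supremum of $|\nabla F(x)-\nabla F(y)|$ over $W\times W$. Hence it is measurable, and $D_W\le2\kappa$.

The next lemma is the classical bracketing argument. The passage from gradients to subdifferentials in its proof is as in [9, Theorem 1] and [14, Proposition 5.2].

**Lemma 1.** *Assume that, for each $\varepsilon>0$, every point of $O$ has a neighbourhood which is covered, up to a null set, by finitely many open sets $W\subset O$ with $ED_W\le\varepsilon$. Then $F$ obeys the uniform law.*

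*Proof.* By compactness, finitely many such sets cover almost all of an open set $V\supset\mathcal X$. Let $m_W(\xi)$ be the mean value of $\nabla F(\cdot,\xi)$ over $W$, so that $|\nabla F-m_W|\le D_W$ almost everywhere in $W$. By Fubini's theorem and dominated convergence, $\nabla f=E\nabla F$ almost everywhere. Therefore, almost everywhere in $W$,
$$|\nabla f_n-\nabla f|\le n^{-1}\sum_{i=1}^nD_W(\xi_i)+\Big|n^{-1}\sum_{i=1}^nm_W(\xi_i)-Em_W\Big|+ED_W .$$
By Etemadi's law of large numbers [4], the right-hand side tends almost surely to $2ED_W\le2\varepsilon$.

Finally, $\partial f_n\subset\partial f+\partial(f_n-f)$ and symmetrically, whence
$$\sup_{x\in V}d_H(\partial f_n(x),\partial f(x))\le\operatorname*{ess\,sup}_V|\nabla f_n-\nabla f|.\tag{2}$$
The conclusion follows on letting $\varepsilon\to0$ along a sequence. $\square$

Our first counterexamples place independent random bits on disjoint shrinking balls, a device taken from [13]. In order to prescribe the expectation, we make the bits rare. Let $\eta_j\in\{0,1\}$ be independent with
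$$P(\eta_j=1)=p_j=1/\log(j+2).$$
Then $p_j\to0$, but $\sum_jp_j^n=\infty$ for every $n$. By the Borel–Cantelli lemma, an i.i.d. sample satisfies almost surely, for every $n$,
$$\eta_j(\xi_1)=\dots=\eta_j(\xi_n)=1\quad\text{for infinitely many }j.\tag{3}$$

## 3 Upper semicontinuous multifunctions

In this section $\mathcal X$ is any compact metric space. A *random u.s.c. multifunction* is a jointly measurable mapping $X$ from $\mathcal X\times\Xi$ to the non-empty compact subsets of $\mathbf R^d$, u.s.c. in $x$, with $X(x,\xi)\subset\kappa(\xi)B$ for an integrable $\kappa$. Put $S_n(x)=n^{-1}\sum_{i=1}^nX(x,\xi_i)$.

**Theorem 2.** *Let $\mathcal E$ be a u.s.c. multifunction on $\mathcal X$ with non-empty compact convex values. The following are equivalent:*

*(a) Every random u.s.c. multifunction with $E\operatorname{co}X=\mathcal E$ satisfies $\sup_xd_H(S_n(x),\mathcal E(x))\to0$ almost surely, for all pairwise independent $\xi_i$ with law $P$;*

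*(b) $\mathcal E(x)$ is a singleton at every non-isolated point $x$.*

*Proof.* Assume (b), and fix $x_0\in\mathcal X$ and $\varepsilon>0$. If $x_0$ is not isolated, then $X(x_0)$ is almost surely a singleton, because its widths in the coordinate directions have expectation zero. Thus $X$ is almost surely continuous at $x_0$, which is trivially so at isolated points too.

By dominated convergence, $x_0$ has an open neighbourhood $U$ such that $R=\sup_{x\in U}d_H(X(x),X(x_0))$ has $ER\le\varepsilon$. (The projection theorem makes $R$ measurable.) For $x\in U$,
$$d_H(S_n(x),\mathcal E(x))\le n^{-1}\sum_{i=1}^nR(\xi_i)+d_H(S_n(x_0),\mathcal E(x_0))+ER .$$
The middle term vanishes in the limit by the law of large numbers for random compact sets (see [1], and [12] for pairwise independence). Compactness of $\mathcal X$ gives (a).

Conversely, let $\mathcal E(x_0)$ have diameter $2\gamma>0$ at a non-isolated point $x_0$. Take disjoint closed balls $B_j$, with centres $x_j$, which avoid $x_0$ and shrink to it. Take continuous functions $\varphi_j:\mathcal X\to[0,1]$ vanishing outside $B_j$, with $\varphi_j(x_j)=1$. By the triangle inequality there are $a_j\in\mathcal E(x_0)$ with $d_H(\{a_j\},\mathcal E(x_j))\ge\gamma$. Define
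$$X(x)=(1-\theta)\mathcal E(x)+\theta a_j,\qquad\theta=(\eta_j-p_j)\varphi_j(x),\qquad x\in B_j,$$
and $X=\mathcal E$ elsewhere.

Since $\theta\le1$, the support function of $X(x)$ is affine in $\theta$, and so $EX=\mathcal E$. Clearly $X$ is bounded, jointly measurable, and u.s.c. away from $x_0$. Let $x\in B_j$. If $\theta\ge0$, the convex set $\mathcal E(x_0)+\varepsilon B$ contains $X(x)$ as soon as it contains $\mathcal E(x)$. If $\theta<0$, then $d_H(X(x),\mathcal E(x))=O(p_j)$. Hence $X$ is u.s.c. at $x_0$ as well.

For the indices $j$ in (3), $S_n(x_j)=p_j\mathcal E(x_j)+(1-p_j)a_j$. This set lies at distance at least $(1-p_j)\gamma$ from $\mathcal E(x_j)$. So the supremum in (a) is at least $\gamma$ for every $n$. $\square$

*Remark 1.* The implication (b)⇒(a) is essentially the point-valued law of [10], discussed in [11, Remark 2]. The converse shows that continuity of the expectation is not the relevant property. Even the constant multifunction $\mathcal E\equiv[0,1]$ on an interval does not force the law.

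## 4 Regular functions

To repeat that construction with subdifferentials, we need perturbations which are gradients and which preserve regularity.

**Lemma 3.** *Let $f$ be Lipschitz and regular on $O$, let $x_0\in O$ and let $\gamma>0$. Let $B_j\subset O\setminus\{x_0\}$ be disjoint closed balls with centres $c_j$, shrinking to $x_0$. Assume that $C^1$ functions $G_j$ satisfy:*

*(i) $G_j(c_j)>f(c_j)$, and $G_j<f$ on the boundary of $B_j$;*

*(ii) $\operatorname{dist}(\nabla G_j(x),\partial f(x_0))\to0$ and $(G_j-f)^+(x)/|x-x_0|\to0$, uniformly in $x\in B_j$;*

*(iii) $d_H(\{\nabla G_j(c_j)\},\partial f(c_j))\ge\gamma$.*

*Then $f$ is the expectation of a regular random Lipschitz function $F$ which does not obey the uniform law. Moreover, $F$ is semismooth provided $f$ is semismooth and*

*(iv) $\langle\nabla G_j(x),x-x_0\rangle-f'(x_0;x-x_0)=o(|x-x_0|)$ as $j\to\infty$, uniformly over the $x\in B_j$ with $G_j(x)>f(x)$.*

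*Proof.* Take $C^1$ functions $\Phi_j$ vanishing on $(-\infty,0]$, with $0\le\Phi_j'\le1$ and $\Phi_j'(G_j(c_j)-f(c_j))=1$. Set
$$F=f+(\eta_j-p_j)\Phi_j(G_j-f)\quad\text{on }B_j,$$
and $F=f$ elsewhere. Then $EF=f$, and $F=f$ near the boundary of each $B_j$.

Fix $x$ in the interior of $B_j$ and put $\theta=(\eta_j-p_j)\Phi_j'(G_j(x)-f(x))\in[-p_j,1]$. The function $F-(1-\theta)f-\theta G_j$ has arbitrarily small Lipschitz constant on small balls around $x$. It follows that $F$ is regular at $x$, that it is semismooth at $x$ if $f$ is, and that
$$\partial F(x)=(1-\theta)\partial f(x)+\theta\nabla G_j(x).\tag{4}$$
By (ii), these sets are uniformly bounded and $F(x)-f(x)=o(|x-x_0|)$. So $F$ is Lipschitz with a deterministic constant, and $F'(x_0;\cdot)=f'(x_0;\cdot)$.

As in Theorem 2, (4) and (ii) show that all limits of gradients of $F$ at $x_0$ lie in $\partial f(x_0)$. Thus the support function of $\partial F(x_0)$ is at most $f'(x_0;\cdot)=F'(x_0;\cdot)$. The reverse inequality always holds, so $F$ is regular at $x_0$. Since $\theta\ne0$ only where $G_j>f$, formula (4) and (iv) give semismoothness at $x_0$.

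For the indices in (3) we have $\partial f_n(c_j)=p_j\partial f(c_j)+(1-p_j)\nabla G_j(c_j)$. By (iii), the supremum in (1) over $\mathcal X=\{x_0,c_1,c_2,\dots\}$ is at least $\gamma$ for every $n$. $\square$

**Theorem 4.** *Let $f$ be Lipschitz and regular on $O$.*

*(a) $f$ forces the uniform law among regular functions if and only if $f$ is $C^1$.*

*(b) If $f$ is semismooth, it forces the uniform law among regular semismooth functions if and only if, for every $x\in O$, the boundary of $\partial f(x)$ in $\mathbf R^d$ contains no non-degenerate segment.*

*Proof.* Note first that $EF'(x;\cdot)=f'(x;\cdot)$ for a regular $F$, by dominated convergence.

(a) Let $f$ be $C^1$ and $x_0\in O$. The non-negative variables $F'(x_0;e)+F'(x_0;-e)$ have expectation zero, so $\partial F(x_0)$ is almost surely a singleton. Then $ED_W\to0$ as the open ball $W$ shrinks to $x_0$, and Lemma 1 applies.

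If $f$ is not $C^1$, some $\partial f(x_0)$ has diameter $2\gamma>0$. Take points of differentiability $c_j\neq x_0$ with $|c_{j+1}-x_0|\le|c_j-x_0|/4$, and let $v_j=\nabla f(c_j)$. Choose $b_j\in\partial f(x_0)$ with $|b_j-v_j|\ge\gamma$. Choose $r_j\le|c_j-x_0|/2$ so small that $B_j=B(c_j,r_j)\subset O$ and
$$|f(x)-f(c_j)-\langle v_j,x-c_j\rangle|\le r_j/j\quad\text{on }B_j.$$
With $\tau_j=r_j/(2j)$, define
$$G_j(x)=f(c_j)+\langle v_j,x-c_j\rangle+\tau_j\arctan\frac{\langle b_j-v_j,x-c_j\rangle}{\tau_j}+\frac{r_j}{j}\Big(1-\frac{4|x-c_j|^2}{r_j^2}\Big).$$
The arctangent term is smaller than $r_j/j$ in absolute value, which gives (i) and $G_j-f\le3r_j/j$ on $B_j$. On that ball, $\nabla G_j$ is within $8/j$ of the segment $[v_j,b_j]$, and $\operatorname{dist}(v_j,\partial f(x_0))\to0$. This gives (ii). Finally $\nabla G_j(c_j)=b_j$ and $v_j\in\partial f(c_j)$, which gives (iii). Lemma 3 provides a counterexample.

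(b) For a unit vector $u$, consider the face
$$\partial_uf(x)=\{v\in\partial f(x)\mid\langle v,u\rangle=f'(x;u)\}.$$
The condition in the statement says that all these faces are singletons.

Assume that it holds, and fix $x_0$ and $u$. The face $\partial_uF(x_0)$ is the subdifferential at $u$ of the convex function $\sigma=F'(x_0;\cdot)$, whose expectation is differentiable at $u$. The non-negative variables $\sigma'(u;e)+\sigma'(u;-e)$ therefore have expectation zero, and $\partial_uF(x_0)$ is almost surely a singleton.

Consider the open sectors
$$T_\delta=\{x_0+rw\mid0<r<\delta,\ |w|=1,\ |w-u|<\delta\}.$$
Let $x_k\in T_{1/k}$ and $w_k\in\partial F(x_k)$. By upper semicontinuity and semismoothness, every cluster point of $\{w_k\}_k$ lies in $\partial_uF(x_0)$. Hence $D_{T_\delta}\to0$ almost surely and in mean as $\delta\to0$. Since the unit sphere is compact, finitely many sectors with $ED_{T_\delta}\le\varepsilon$ cover a punctured neighbourhood of $x_0$. Lemma 1 applies again.

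Conversely, let a face $\partial_uf(x_0)$ have diameter $2\gamma>0$. We may assume $x_0=0$ and $f(0)=0$. Put $r_j=4^{-j}r_0$ with $r_0$ small, $c_j=r_ju$ and $B_j=B(c_j,r_j/2)$. Choose $v_j\in\partial_uf(0)$ with $d_H(\{v_j\},\partial f(c_j))\ge\gamma$. There are positive $\varepsilon_j\to0$ with $|f(x)-f'(0;x)|\le\varepsilon_jr_j$ on $B_j$. Define
$$G_j(x)=\langle v_j,x\rangle+\varepsilon_jr_j\Big(2-\frac{16|x-c_j|^2}{r_j^2}\Big).$$
We have $\langle v_j,x\rangle\le f'(0;x)$, with equality at $c_j$. This gives (i) and $G_j-f\le3\varepsilon_jr_j$ on $B_j$. Also $|\nabla G_j-v_j|\le16\varepsilon_j$ on $B_j$ and $\nabla G_j(c_j)=v_j$, so (ii) and (iii) hold. At the points of $B_j$ where $G_j>f$,
$$f'(0;x)-3\varepsilon_jr_j<\langle v_j,x\rangle\le f'(0;x),$$
which gives (iv). $\square$

*Remark 2.* The sufficiency in (a) is that of [10, Theorem 6]. The condition in (b) is void for $d=1$, so on compact intervals it extends [13, Proposition 1] from convex to regular semismooth integrands. In any dimension it holds, for instance, when $f$ is the Euclidean norm plus a $C^1$ function. It fails for $f(x)=|x_1|$ if $d\ge2$.

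## 5 Convex functions in the plane

Convex integrands are regular and semismooth, so Theorem 4(b) gives a sufficient condition for them. In the plane one can go much further, and allow whole curves of kinks. The reason is an oscillation estimate of the kind used by Lebesgue for monotone functions.

**Lemma 5.** *Let $d=2$ and let $F$ be a convex random Lipschitz function. Assume that $\Delta f\le M$, in the sense of distributions, on an open set $W\subset O$. Let $V$ be open, with $\overline V\subset W$ and with boundary contained in a closed curve $\Gamma\subset W$ of length $\ell$. Then $ED_V\le M\ell$.*

*Proof.* Let $g$ be smooth and convex, and let $e$ be a unit vector. The function $\langle\nabla g,e\rangle$ is non-decreasing along lines of direction $e$. So its maximum and minimum over $\overline V$ are attained on the boundary. The Hessian of $g$ is positive semidefinite, so its norm is at most $\Delta g$. Consequently,
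$$\operatorname{diam}\nabla g(V)\le\int_\Gamma\Delta g\,ds .$$
Apply this to the mollifications $F*\rho_\delta$. Their gradients converge to $\nabla F$ almost everywhere, and $E\Delta(F*\rho_\delta)=\Delta(f*\rho_\delta)\le M$ on $\Gamma$ for small $\delta$. Fatou's lemma completes the proof. $\square$

Call a convex function $f$ on $O\subset\mathbf R^2$ *piecewise $C^{1,1}$* if every point has a neighbourhood which is covered, up to a null set, by finitely many Jordan domains $W\subset O$ with rectifiable boundaries, on each of which $\Delta f$ is bounded. Cusps are allowed.

**Theorem 6.** *Let $d=2$ and let $f$ be Lipschitz, convex and piecewise $C^{1,1}$. Then $f$ forces the uniform law among convex functions. If moreover the $\xi_i$ are i.i.d. and $\kappa$ is constant, then for every compact $\mathcal X\subset O$ the outer expectation satisfies*
$$E^*\sup_{x\in\mathcal X}d_H(\partial f_n(x),\partial f(x))\le Cn^{-1/2},$$
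*where $C$ depends only on $f$, $\mathcal X$ and $\kappa$.*

*Proof.* Let $W$ be one of the Jordan domains, with boundary of length $L$ and $\Delta f\le M$ on $W$. Let $\phi$ map the unit disc conformally onto $W$. We use three classical facts [3, Theorems 3.12, 1.9 and 3.13]:

- $\phi'$ belongs to the Hardy space $H^1$;
- hence $m(\theta)=\sup_{r<1}|\phi'(re^{i\theta})|$ is integrable (Hardy–Littlewood);
- the image of each radius has length at most $L/2$ (Fejér–Riesz).

Fix $\varepsilon\in(0,1)$. Cut the disc along $k=O(\varepsilon^{-1})$ radii, $k\geq2$, so that the integral of $m$ between consecutive ones is at most $\varepsilon$. Then cut it along $O(\varepsilon^{-2})$ circles centred at $0$, so that in each ring the images of the $k$ radial segments have total length at most $\varepsilon$. The images under $\phi$ of the resulting open polar rectangles will be called cells. There are $O(\varepsilon^{-3})$ cells, and they cover $W$ up to a null set.

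If a polar rectangle is intersected with $\{|z|<r\}$, where $r<1$, its image is bounded by a closed curve in $W$ of length at most $3\varepsilon$. By Lemma 5 and monotone convergence, every cell $V$ satisfies
$$ED_V\le3M\varepsilon.\tag{5}$$
Lemma 1 now yields the uniform law.

As to the rate, cover almost all of an open set $U\supset\mathcal X$ by finitely many of the domains. Let $Q$ be a countable dense subset of $U$ each of whose points lies in a cell for every $\varepsilon=2^{-l}$, $l\ge1$. Consider the bounded class
$$\mathcal F=\{\xi\mapsto F'(x,\xi;e)\mid x\in Q,\ e=e_1,e_2\}.$$
Taking infima and suprema over the points of $Q$ in each cell, we cover $\mathcal F$ by $O(\varepsilon^{-3})$ brackets. By (5), their $L^2$ size is at most $(6\kappa M\varepsilon)^{1/2}$. The bracketing numbers are thus polynomial. The maximal inequality with bracketing [15, Corollary 19.35] bounds the expected supremum of the empirical process by a multiple of the bracketing entropy integral, so
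$$E\sup_{x\in Q,\ e=e_1,e_2}|f_n'(x;e)-f'(x;e)|\le Cn^{-1/2}.$$
The directional derivatives of a convex function are continuous at each point where it is differentiable. Hence twice this supremum dominates the right-hand side of (2) on $U$. $\square$

This should be compared to [13, Theorem 3], where the law fails in the plane for an integrand which is a maximum of two smooth functions. Piecewise smoothness is enough when it is asked of the expectation, in the sense above.

## 6 Convex functions in higher dimension

The *singular set* of a convex function is the set of points where it is not differentiable. Our plan is to flatten $f$ near a dense random sequence of singular points, and then to restore the expectation by a deterministic correction. The difficulty is to keep the corrected function convex.

Write $\Delta_h^2g(x)=g(x+h)+g(x-h)-2g(x)$. Recall that a continuous function on $O$ is convex if these differences are non-negative for all sufficiently small $h$.

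**Lemma 7.** *Let $g_1,\dots,g_k$ be integrable random concave functions on $O$. Let $s_j$ be uniform on $(0,t_j)$, independent of each other and of $(g_1,\dots,g_k)$. Set*
$$N=\max\{0,\,g_1+s_1,\dots,g_k+s_k\}.$$
*If $x\pm h\in O$ and $|g_j(x\pm h)-g_j(x)|\le\delta_j\le t_j/2$ for constants $\delta_j$, then*
$$E\Delta_h^2N(x)\le16\sum_{j=1}^k\frac{\delta_j^2}{t_j}\,P(g_j(x)\ge-2t_j).$$

*Proof.* Put $Y_0=0$, $\delta_0=0$ and $Y_j=g_j+s_j$. Let $J$ be an index with $N(x)=Y_J(x)$. Since $Y_J$ is concave,
$$\Delta_h^2N(x)\le R_++R_-,\qquad R_\pm=N(x\pm h)-Y_J(x\pm h).$$
Suppose that $R_+>0$, and let $N(x+h)=Y_i(x+h)$. Then $i\ne J$ and
$$0<R_+\le\delta_i+\delta_J-(Y_J(x)-Y_i(x)).$$
Let $m$ be whichever of $i,J$ has the larger $\delta_m$. Then $m\ge1$ and $R_+\le2\delta_m$. Moreover, the event
$$A_m=\Big\{\big|Y_m(x)-\max_{l\ne m}Y_l(x)\big|\le2\delta_m\Big\}$$
occurs. The same reasoning applies to $R_-$, so $R_\pm\le\sum_{m\ge1}2\delta_mI_{A_m}$.

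Condition on everything except $s_m$. The conditional probability of $A_m$ is at most $4\delta_m/t_m$. It is zero if $g_m(x)<-2t_m$, because the maximum over $l\ne m$ is non-negative. Summing over $m$ gives the result. $\square$

**Theorem 8.** *Let $f$ be Lipschitz and strongly convex on $O$, and assume that its singular set has Hausdorff dimension greater than $1$. Then $f$ does not force the uniform law among convex functions.*

*More precisely, there exist a convex random Lipschitz function $F$ with expectation $f$ and constant $\kappa$, a non-empty compact set $K\subset O$ and $\gamma>0$ with the following property. For an i.i.d. sample, almost surely*
$$\inf_{n\ge1}d_H(\partial f_n(x),\partial f(x))\ge\gamma/4$$
*for all $x$ in a (random) dense $G_\delta$ subset of $K$.*

*Proof.* Write $f=f_0+\rho|x|^2/2$, where $\rho>0$ and $f_0$ is convex and $L$-Lipschitz. Set $\Lambda=2L+1$.

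(a) *A measure on the singular set.* The singular set is a countable union of compact sets on each of which $\operatorname{diam}\partial f$ is bounded away from zero. So for some $\gamma\in(0,1)$ there is a compact set of dimension greater than $1$ on which $\operatorname{diam}\partial f\ge\gamma$. By Frostman's lemma [6, Theorem 8.8], it carries a probability measure $\mu$ such that, for some $\alpha>1$,
$$\mu(B(x,r))\le Cr^\alpha\quad\text{for all }x\text{ and }r.$$

Let $v(c)$ be a Borel selection of $\partial f_0(c)$, and put $\varepsilon=\gamma/20$. After restricting $\mu$ to a suitable Borel set and normalizing, we may assume that $|v(c)-v_0|\le\varepsilon$ for $\mu$-almost every $c$ and a fixed vector $v_0$. Let $K$ be the support of $\mu$. Since $\alpha>1$,
$$I=\sup_x\int|x-c|^{-1}d\mu(c)<\infty .$$

Choose $a_j>0$ with $\sum_ja_j\le\min\{\varepsilon,\rho/(2I)\}$. For $t_j\in(0,1)$, let $q_j=\sup_x\mu(B(x,2t_j/a_j))$. Again because $\alpha>1$, the ratio $q_j/t_j$ tends to $0$ with $t_j$. Thus we can choose the $t_j$ so that
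$$2\Lambda\sum_jq_j\le\varepsilon,\qquad16\Lambda^2\sum_jq_j/t_j\le\rho/2.\tag{6}$$

(b) *The random function.* Let $c_j$ have law $\mu$ and let $s_j$ be uniform on $(0,t_j)$, all of them independent. Put
$$g_j(x)=f_0(c_j)+\langle v(c_j),x-c_j\rangle-f_0(x)-a_j|x-c_j| .$$
This function is concave and $\Lambda$-Lipschitz, with $g_j(c_j)=0$ and $g_j(x)\le-a_j|x-c_j|$. In particular, $P(g_j(x)\ge-2t_j)\le q_j$ for every $x$. Define
$$N=\sup_j(g_j+s_j)^+,\qquad\psi(x)=\sum_ja_j|x-c_j|,\qquad F=f+N+\psi-E(N+\psi).$$
Then $F$ is Lipschitz with a deterministic constant, and $EF=f$.

(c) *$F$ is convex.* We have
$$F=(f_0+N+\psi)+\big(\rho|x|^2/2-EN-E\psi\big).$$
The first bracket is the supremum of $f_0+\psi$ and of the functions $f_0+g_j+s_j+\psi$. All of them are convex, since $\psi$ cancels the term $-a_j|x-c_j|$.

For the second bracket, the inequality $|y+h|+|y-h|-2|y|\le|h|^2/|y|$ gives
$$\Delta_h^2E\psi\le I|h|^2\sum_ja_j\le\rho|h|^2/2 .$$
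Let $N_k=\max_{j\le k}(g_j+s_j)^+$. Lemma 7 with $\delta_j=\Lambda|h|$, together with (6), gives $\Delta_h^2EN_k\le\rho|h|^2/2$ whenever $2\Lambda|h|\le\min_{j\le k}t_j$. Hence $\rho|x|^2/2-EN_k-E\psi$ is convex, and so is its limit as $k\to\infty$.

(d) *The kinks disappear on a dense open subset of $K$.* The function $(g_j+s_j)^+$ is $\Lambda$-Lipschitz, and at any given point it is non-zero with probability at most $q_j$. Therefore
$$|EN(x)-EN(y)|\le\sum_j2q_j\Lambda|x-y|\le\varepsilon|x-y| .$$
Also, $\psi-E\psi$ is $2\varepsilon$-Lipschitz.

On the open set $U=\{N>0\}$ we have $f_0+N=\sup_j(f_0+g_j+s_j)$. Almost surely, each function in this supremum differs from $\langle v_0,\cdot\rangle$ by a $2\varepsilon$-Lipschitz function, and then so does the supremum. It follows that
$$\partial F(x)\subset\rho x+v_0+5\varepsilon B\quad\text{for all }x\in U.\tag{7}$$
The set $U$ contains every $c_j$, and these points are almost surely dense in $K$.

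Now let $U_i$ be the set corresponding to $\xi_i$. By Baire's theorem, $K\cap\bigcap_iU_i$ is almost surely a dense $G_\delta$ subset of $K$. At any of its points, (7) gives $\operatorname{diam}\partial f_n(x)\le10\varepsilon=\gamma/2$ for every $n$, whereas $\operatorname{diam}\partial f(x)\ge\gamma$. The Hausdorff distance between the two sets is at least $\gamma/4$. $\square$

Thus not only uniformity is lost. Almost surely there are points $x$ at which $\partial f_n(x)$ does not converge to $\partial f(x)$ at all.

**Corollary 9.** *Let $f$ be Lipschitz and strongly convex on $O\subset\mathbf R^d$, and locally the maximum of finitely many real-analytic functions. Then $f$ forces the uniform law among convex functions if and only if $d\le2$ or $f$ is $C^1$.*

*Proof.* If $f$ is $C^1$ or $d=1$, apply Theorem 4.

Let $d=2$ and $x_0\in O$. Form the union of a line through $x_0$ and the sets where two distinct functions in the local representation agree. This is an analytic curve. By Puiseux's theorem, in a small disc around $x_0$ it consists of finitely many rectifiable arcs from $x_0$ to the boundary circle, disjoint except for $x_0$. They cut the disc into Jordan domains, on each of which $f$ equals one of the analytic functions. Theorem 6 applies.

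Let $d\ge3$ and let $x_0$ be singular. The gradients at $x_0$ of the active functions form a finite set $A$ with at least two points, and $\partial f(x_0)=\operatorname{co}A$. Choose a unit vector $e$ such that the numbers $\langle a,e\rangle$, $a\in A$, are distinct. Call the smallest $\beta_-$ and the largest $\beta_+$, and let $\delta$ be a third of the least gap between them. At the points of differentiability near $x_0$, the value $\langle\nabla f,e\rangle$ is within $\delta$ of one of these numbers.

Fix a small $r>0$. By convexity and continuity, for all small $y\perp e$ the function $t\mapsto f(x_0+y+te)$ has mean slope at most $\beta_-+\delta$ on $[-r,0]$ and at least $\beta_+-\delta$ on $[0,r]$. If $f$ were differentiable all along that segment, the slope would take every intermediate value, which is impossible. So the projection of the singular set onto $e^\perp$ has non-empty interior. The singular set then has dimension at least $d-1\ge2$, and Theorem 8 applies. $\square$

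*Remark 3.* Strong convexity cannot be omitted from Theorem 8. If $f$ is affine on an open convex set $W$, any convex integrand with expectation $f$ is almost surely affine there, so $D_W=0$. By Lemma 1, polyhedral functions force the law among convex functions in every dimension. In $\mathbf R^3$, therefore, both $|x_3|$ and $|x|^2$ force it while their sum does not.

We finish with the sharpness of the two thresholds. First, the number $1$ in Theorem 8 cannot be lowered in any dimension.

**Proposition 10.** *Let $d\ge2$, let $O$ be the open unit ball and write $x=(s,z)\in\mathbf R\times\mathbf R^{d-1}$. The strongly convex function $f(x)=|z|+|x|^2$, whose singular set is a segment, forces the uniform law among convex functions.*

*Proof.* Let $O'\subset O$ be a closed ball centred at $0$ with $\mathcal X$ in its interior, and let $g_n=f_n-f$. For a unit vector $\theta\in\mathbf R^{d-1}$, apply Theorem 6 to the restriction of $F$ to the plane $\{(s,r\theta)\mid s,r\in\mathbf R\}$. It shows that the Lipschitz constant of $g_n$ on the section of $O'$ by that plane tends to $0$ almost surely.

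The $g_n$ are almost surely equi-Lipschitz. Using finer and finer finite nets of directions $\theta$, we obtain almost surely numbers $\varepsilon_n\to0$ such that, on $O'$,
$$|g_n(s,z)-g_n(s',0)|\le\varepsilon_n(|z|+|s-s'|).$$

Let $x=(s,z)$ be close to $\mathcal X$, with $r=|z|>0$. Let $e$ be a unit vector, and let $\lambda\le1/2$ be so small that $x+\lambda B\subset O'$ for all such $x$. Comparing both points with $(s,0)$ gives $|g_n(x+\lambda re)-g_n(x)|\le3\varepsilon_nr$. On the segment joining them, the Hessian of $f$ has norm at most $2+2/r$. By the convexity of $f_n$,
$$f_n'(x;e)\le\frac{f_n(x+\lambda re)-f_n(x)}{\lambda r}\le\langle\nabla f(x),e\rangle+2\lambda+\frac{3\varepsilon_n}{\lambda}.$$
Hence $|\nabla f_n-\nabla f|\le2\lambda+3\varepsilon_n/\lambda$ almost everywhere near $\mathcal X$. Use (2), and let $n\to\infty$ and then $\lambda\to0$. $\square$

Second, $C^{1,1}$ cannot be replaced in Theorem 6 by $C^{1,\beta}$ for any $\beta<1$.

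**Proposition 11.** *Let $O=(-1,1)^2$ and $1<p<2$. The function $f(x)=x_1^2+|x_2|+|x_2|^p$ does not force the uniform law among convex functions.*

*Proof.* Let $c_j$ be uniform on $[-1/2,1/2]$. Define $N$, $N_k$ and $F$ as in Theorem 8, now with
$$g_j(x)=-|x_2|-a_j|x_1-c_j|,\qquad\psi(x)=\sum_ja_j|x_1-c_j|,\qquad\sum_ja_j\le1/100 .$$
Then $|x_2|+N+\psi$ is convex, and $\Delta_h^2E\psi\le2h_1^2\sum_ja_j$.

We have $P(g_j(x)\ge-2t_j)\le(4t_j/a_j)I_{\{|x_2|\le2t_j\}}$. For small $h$, Lemma 7 with $\delta_j=a_j|h_1|+|h_2|$ gives
$$\Delta_h^2EN_k(x)\le128\sum_{j\le k}\Big(a_jh_1^2+a_j^{-1}h_2^2\,I_{\{|x_2|\le2t_j\}}\Big).$$
If $|x_2|\le2t_j$ and $|h_2|\le t_j$, then $\Delta_h^2|x_2|^p\ge p(p-1)(3t_j)^{p-2}h_2^2$. Since $p<2$, we can take $t_j\in(0,1)$ so small that
$$p(p-1)(3t_j)^{p-2}\ge128\cdot2^j/a_j .$$
Then $x_1^2+|x_2|^p-EN_k-E\psi$ is convex for every $k$, and so $F$ is convex.

Decreasing the $t_j$ further makes $EN$ a $(1/100)$-Lipschitz function. As in step (d) of Theorem 8, on the set $\{N>0\}$ the subdifferential $\partial F(x)$ lies within $1/20$ of the gradient of $x_1^2+|x_2|^p$. That set is almost surely open and dense in $K=[-1/2,1/2]\times\{0\}$, where $\partial f$ has diameter $2$. The Baire argument concludes the proof. $\square$

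*Remark 4.* For $p=2$ the same formula defines a function which does force the law, by Theorem 6. At each point, the subdifferentials of the two functions are translates of each other. So, in contrast with Theorem 4, no condition on the shapes of the sets $\partial f(x)$ alone can characterize the expectations that force the law among convex functions.
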